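# Learning Bounds for Greedy Approximation with Multiple Kernels via a Trace Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy selection of explicit features gives sparse approximations of kernel models. Shahrampour and Tarokh bounded the excess risk of such a method by the sum of an estimation error, an approximation error, and a spectral error. Their proof combines a multiple-kernel Rademacher bound, uniform convergence, a linear-rate theorem for greedy selection, and a truncation argument. We give a deterministic proof in a few lines that uses none of these and invokes no outside result. It rests on one fact: the empirical energies of all candidate features add up to at most the bound on the kernel diagonal. This fact also shows that the approximation term of the theorem cannot tend to zero for bounded kernels. We therefore add a short proof of an explicit bound whose approximation term does tend to zero.

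## 1 Introduction

A kernel model becomes cheap to train and evaluate once it is replaced by a few coordinates of its feature map. With several base kernels there are many coordinates to choose from, and it is natural to choose them greedily. Shahrampour and Tarokh [1] proposed such a method, Multi Feature Greedy Approximation (MFGA). Their main result [1, Theorem 2] bounds its out-of-sample error after $M$ of $M_0$ candidate features have been selected.

In this paper, we prove that theorem by an elementary argument. Greedy analyses usually bound each feature separately. Kernel features satisfy more: if the kernel diagonals are at most $B^2$, then the squares of all the features *sum* to at most $B^2$. Comparing strong convexity with smoothness along each coordinate then shows that the condition number is at least $M_0/B^2$ (Lemma 1). The theorem follows immediately, with no additional hypothesis and with no exceptional event (Theorem 2).

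The proof can be this short because the stated bound is weaker than it looks: under its own hypotheses, its exponential factor never drops below $e^{-B^2}$. Two complements, neither needed for Theorem 2, show that the simplification loses nothing. Theorem 3 uses the same sum of squares to prove a three-term bound with explicit constants and a vanishing approximation term. It also recovers the exponential rate of [1] and multiplies its exponent by $M/B^2$. Proposition 4 shows that the theorem as stated cannot hold with constants polynomial in $B$, so the exponential factor in our constant cannot be replaced by a polynomial one.

Earlier work is discussed in Section 4, after the formulation and the results. All proofs are in the supplementary material.

## 2 Problem Formulation

**Preliminaries:** We write $[N]=\{1,\dots,N\}$, $\Delta_P$ for the probability simplex in $\mathbb R^P$, and $\mathbf e_j$ for the $j$-th standard basis vector. For an index set $S$, the vector $\theta_S$ agrees with $\theta$ on $S$ and vanishes elsewhere.

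**Definition 1** (strong convexity and smoothness). A differentiable function $g$ is $\mu$-strongly convex on a convex set if, for all $u,v$ in that set, the remainder
$$g(u)-g(v)-\langle\nabla g(v),u-v\rangle$$
is at least $\frac\mu2\|u-v\|_2^2$. It is $\beta$-smooth if the remainder is at most $\frac\beta2\|u-v\|_2^2$. Here $\mu,\beta>0$.

### 2.1 Supervised Learning with Explicit Feature Maps

Let $(\mathbf x_n,y_n)$, $n\in[N]$, be independent copies of a pair $(\mathbf x,y)\in\mathcal X\times[-1,1]$. For a loss $L$, the true and empirical risks are
$$R(f)=\mathbb E\,L(f(\mathbf x),y),\qquad \widehat R(f)=\frac1N\sum_{n=1}^N L(f(\mathbf x_n),y_n).$$

The base kernels are $K_p(\mathbf x,\mathbf x')=\sum_{m\ge1}\phi_{p,m}(\mathbf x)\phi_{p,m}(\mathbf x')$ for $p\in[P]$. Given weights $\nu\in\Delta_P$, we use a single index $j=(p,m)$ and set
$$\psi_j=\sqrt{\nu_p}\,\phi_{p,m},\qquad f_\theta=\sum_j\theta_j\psi_j,\qquad \widehat R(\theta)=\widehat R(f_\theta).$$

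The class $\mathcal F$ consists of all such functions with $\|\theta\|_2\le C$ and $\nu\in\Delta_P$. (In [1], the constraint is $\|\theta\|_2\le C$ for finite expansions but is printed as $\|\theta\|_2^2\le C$ for infinite ones. Taking this literally only changes $2C$ to $C+\sqrt C$ in (2) below.)

### 2.2 Multi Feature Greedy Approximation

The algorithm receives fixed weights $\nu$ and $M_0$ candidate features, whose indices we identify with $[M_0]$. It runs for $M<M_0$ rounds.

> **Algorithm 1** (MFGA [1]). Set $I^{(1)}=\emptyset$ and $\theta^{(0)}=0\in\mathbb R^{M_0}$. For $t\in[M]$:
>
> 1. Choose $J^{(t)}\in[M_0]$ maximizing $|\partial_j\widehat R(\theta^{(t-1)})|$ over $j$.
> 2. Put $I^{(t+1)}=I^{(t)}\cup\{J^{(t)}\}$.
> 3. Let $\theta^{(t)}$ minimize $\widehat R$ over vectors supported in $I^{(t+1)}$ with $\|\theta\|_2\le C$.
>
> Return $\widehat f_{\rm MFGA}=f_{\theta^{(M)}}$.

## 3 Theoretical Guarantees

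We work under the three assumptions of [1].

**Assumption 1.** Each $K_p$ is positive semi-definite, and $K_p(\mathbf x,\mathbf x)\le B^2$ on $\mathcal X$.

**Assumption 2.** The loss $L(u,y)=L(uy)$ is $\beta$-smooth and $G$-Lipschitz in $u$.

**Assumption 3.** The function $\theta\mapsto\widehat R(\theta)$ is $\mu$-strongly convex. We need this only on the ball $\{\theta\in\mathbb R^{M_0}:\|\theta\|_2\le C\}$.

Define the *energy* of candidate $j$ by $\lambda_j=\frac1N\sum_n\psi_j(\mathbf x_n)^2$. Assumption 1 gives $\|\psi(\mathbf x)\|_2^2=\sum_p\nu_pK_p(\mathbf x,\mathbf x)\le B^2$. Therefore
$$|f_\theta(\mathbf x)|\le B\|\theta\|_2\qquad\text{and}\qquad\sum_{j=1}^{M_0}\lambda_j\le B^2.\tag{1}$$
The second inequality bounds the trace of the empirical second-moment matrix of the features.

**Lemma 1.** *Under Assumptions 1–3, $\mu\le\beta\lambda_j$ for every candidate $j$. Consequently, $\mu M_0\le\beta B^2$.*

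We now state the theorem of Shahrampour and Tarokh. As in [1], the constants in $O(\cdot)$ may depend on $G$, $B$ and $C$. Some hypotheses depend on the sample, so a statement "with probability at least $1-\delta$" means that, outside an event of probability at most $\delta$, the hypotheses imply the conclusion.

**Theorem 2** ([1, Theorem 2]). *Let $f^\star$ minimize $R$ over $\mathcal F$, with coefficients $\theta^\star_{p,m}$ (and $\theta^\star_{p,0}=0$). Suppose that Assumptions 1–3 hold and that $\|\theta^{(t)}\|_2<C$ for $t\in[M]$. For every $\varepsilon\in(0,1)$, with probability at least $1-\delta$,*
$$R(\widehat f_{\rm MFGA})-R(f^\star)\le\mathcal E_{\rm est}+\mathcal E_{\rm app}+\mathcal E_{\rm spec},$$
*where, with $a=\lfloor M^{1-\varepsilon}\rfloor\lceil\beta/\mu\rceil^{-1}$ and $r=\lfloor\lfloor M^\varepsilon\rfloor/P\rfloor$,*
$$\mathcal E_{\rm est}=O\left(\frac{\sqrt{\lceil\log P\rceil}+\sqrt{-\log\delta}}{\sqrt N}\right),\quad \mathcal E_{\rm app}=O(e^{-a}),\quad \mathcal E_{\rm spec}=O\left(\sqrt{\sum_{p=1}^P\sum_{m\ge r}(\theta^\star_{p,m})^2}\right).$$

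We prove the following inequality for every sample satisfying the assumptions:
$$R(\widehat f_{\rm MFGA})-R(f^\star)\le 2GBC\,e^{B^2/M^\varepsilon}\cdot e^{-a}.\tag{2}$$
The prefactor is at most $2GBCe^{B^2}$, which is independent of $N,M,M_0,P,\beta,\mu,\delta$ and $\varepsilon$. It is at most $2e\,GBC$ once $M^\varepsilon\ge B^2$, and hence always for normalized kernels such as the Gaussian. Inequality (2) holds for any candidate set, and $f^\star$ may use different weights from the algorithm.

The proof shows that $a\le B^2/M^\varepsilon$, so $e^{-a}$ does not decay as $M$ grows with $B$ fixed. The next result supplies a term that does.

**Theorem 3.** *Keep the hypotheses of Theorem 2, and let $f^\star=f_{\theta^\star}$ be any fixed function with $\|\theta^\star\|_2\le C$, expanded with the weights used by the algorithm. With probability at least $1-\delta$, for all $k\ge1$ and all sets $S$ of at most $k$ candidates,*
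$$R(\widehat f_{\rm MFGA})-R(f^\star)\le GBC\,\frac{2+\sqrt{8\log(1/\delta)}}{\sqrt N}+GBC\,\rho+GB\,\|\theta^\star-\theta^\star_S\|_2.\tag{3}$$
*Here one may take*

*(a) $\rho=\sqrt{k/M}$; or*

*(b) if the loss is convex, $\rho=\exp\left(-\dfrac{\mu M}{\beta k\Lambda}\right)$, where $\Lambda=\min\{\max_j\lambda_j,\ B^2/M\}$.*

To compare with Theorem 2, take $k=\lfloor M^\varepsilon\rfloor$ and $S=\{(p,m):m\le r\}$. These features must be candidates, as they must in the proof given in [1]. The first and last terms of (3) are then bounded by $\mathcal E_{\rm est}$ and $\mathcal E_{\rm spec}$, with no need for the $\log P$.

Part (a) gives $\rho\le M^{-(1-\varepsilon)/2}$. For fixed $B$ this is $o(e^{-a})$, and its proof examines a single iteration of the algorithm.

Part (b) gives $\rho\le e^{-a/\Lambda}$. This is at most $e^{-a}$ when the features take values in $[-1,1]$, which, together with convexity of the loss, is the setting of the greedy theorem of [2] invoked in [1]. It is also at most $e^{-aM/B^2}$ without any normalization.

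Finally, we show that Theorem 2 needs a large constant when $B$ is large.

**Proposition 4.** *Fix $\varepsilon\in(0,1)$ and let $M^\varepsilon\ge2$. There is a problem with $P=C=1$, $\beta=\mu=2$, $B,G=\Theta(M)$ and $\mathcal E_{\rm spec}=0$ with the following property. With probability tending to one as $N\to\infty$, the hypotheses of Theorem 2 hold and*
$$R(\widehat f_{\rm MFGA})-R(f^\star)\ge\frac1{M+1}.$$
*Hence any valid constant in $\mathcal E_{\rm app}$ is at least $e^{\lfloor M^{1-\varepsilon}\rfloor}/(M+1)=\exp(\Omega(B^{1-\varepsilon}))$.*

**Remark 1.** The proofs of Theorems 2 and 3 do not use the product form $L(uy)$, and they use the Lipschitz property only on $[-BC,BC]$. They therefore cover the quadratic loss, with $\beta=2$ and $G=2(1+BC)$.

**Remark 2.** Lemma 1, like the theorem of [1], concerns the unpenalized risk. Suppose instead that the loss is convex, that the algorithm is run on $\widehat R+\frac\tau2\|\theta\|_2^2$, and that Assumption 3 refers to this objective. The proof of Theorem 3(b) then applies with $\beta\lambda_j+\tau$ in place of $\beta\lambda_j$. It gives (3) with $\beta\Lambda+\tau$ in place of $\beta\Lambda$ and an additional term $\tau C^2/2$.

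## 4 Related Literature

**The original proof:** Shahrampour and Tarokh [1] bound a Rademacher complexity by the moment method of Cortes, Mohri and Rostamizadeh [3], and insert it in a risk bound of Bartlett and Mendelson [4]. They then apply the convergence theorem of Shalev-Shwartz, Srebro and Zhang [2] to an intermediate sparse minimizer, and truncate $f^\star$. We know of no other published proof. Our proof of Theorem 2 removes all four steps. Our proof of Theorem 3 keeps the truncation and the standard uniform bound for a Hilbert ball [4, 5].

**Greedy approximation:** Later analyses of the linear rate include those of Elenberg et al. [6] and Axiotis and Yasuda [7]. Substituting one of them into [1] would still leave a recursion, a uniform convergence bound, and a truncation. The recursion in Theorem 3(b) is the standard one from [2, 6, 7]. The orthogonality of the gradient to the current iterate is classical; see DeVore and Temlyakov [8]. The closest precedent for our use of the selected energies is the work of Siegel and Xu [9], who obtain faster rates for compact dictionaries by summing reciprocal squared norms of orthogonalized atoms. They need an entropy and volume argument, whereas here (1) suffices.

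**Strong convexity with bounded features:** Bounding the smallest eigenvalue by the trace divided by the dimension is folklore, and Lemma 1 is an instance of it. Bach [10, Section 2.2] notes the infinite-dimensional counterpart: kernel risks fail to be strongly convex because the covariance operator is compact. Our contribution is to apply the trace bound to the theorem of [1], together with the pigeonhole argument of Theorem 3(a), the improved exponent in Theorem 3(b), and Proposition 4.

## References

[1] S. Shahrampour and V. Tarokh. Learning bounds for greedy approximation with explicit feature maps from multiple kernels. *NeurIPS*, 2018. arXiv:1810.03817.

[2] S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 20(6):2807–2832, 2010.

[3] C. Cortes, M. Mohri, and A. Rostamizadeh. Generalization bounds for learning kernels. *ICML*, 2010.

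[4] P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 3:463–482, 2002.

[5] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*, Chapter 26. Cambridge University Press, 2014.

[6] E. Elenberg, R. Khanna, A. Dimakis, and S. Negahban. Restricted strong convexity implies weak submodularity. *Annals of Statistics*, 2018. arXiv:1612.00804.

[7] K. Axiotis and T. Yasuda. Performance of $\ell_1$ regularization for sparse convex optimization. arXiv:2307.07405, 2023.

[8] R. DeVore and V. Temlyakov. Some remarks on greedy algorithms. *Advances in Computational Mathematics*, 5:173–187, 1996.

[9] J. Siegel and J. Xu. Optimal convergence rates for the orthogonal greedy algorithm. *IEEE Transactions on Information Theory*, 2022. arXiv:2106.15000.

[10] F. Bach. Adaptivity of averaged stochastic gradient descent to local strong convexity for logistic regression. *JMLR*, 15, 2014. arXiv:1303.6149.

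[11] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

## Supplementary Material

**Proof of Lemma 1:** Apply the smoothness of $L$ at each sample point and average. For every $\theta$, every candidate $j$ and every real $\eta$,
$$\widehat R(\theta+\eta\mathbf e_j)-\widehat R(\theta)-\eta\,\partial_j\widehat R(\theta)\le\tfrac12\beta\lambda_j\eta^2.\tag{4}$$
At $\theta=0$ and $\eta=C$, the left side is at least $\frac12\mu C^2$ by Assumption 3. Hence $\mu\le\beta\lambda_j$. Sum over $j$ and use (1). ∎

**Proof of Theorem 2:** By Lemma 1 and $M<M_0$,
$$a\le M^{1-\varepsilon}\frac\mu\beta\le\frac{M^{1-\varepsilon}B^2}{M_0}\le\frac{B^2}{M^\varepsilon}.$$
By (1), both $\widehat f_{\rm MFGA}$ and $f^\star$ take values in $[-BC,BC]$. Since the loss is $G$-Lipschitz,
$$R(\widehat f_{\rm MFGA})-R(f^\star)\le2GBC\le2GBC\,e^{B^2/M^\varepsilon}e^{-a}.$$
This is (2). Its right side is $O(e^{-a})$, and the other two error terms are nonnegative. ∎

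The proof of the main theorem of [1] is now complete. The rest of the supplement proves the two complements.

For Theorem 3, we use two textbook inequalities.

* *Symmetrization and contraction* [5]. For a $G$-Lipschitz loss, a bounded function class $\mathcal H$, and independent uniform signs $\sigma_n$,
$$\mathbb E\sup_{f\in\mathcal H}\big(R(f)-\widehat R(f)\big)\le\frac{2G}{N}\,\mathbb E\sup_{f\in\mathcal H}\sum_n\sigma_nf(\mathbf x_n).$$
* *Bounded differences* [11]. Suppose that a function $Z$ of $N$ independent variables changes by at most $c$ when any one variable is changed. Then $Z\le\mathbb EZ+c\sqrt{N\log(1/\delta)/2}$ with probability at least $1-\delta$.

**Proof of Theorem 3:** Define
$$Z=\sup_{\|\theta\|_2\le C}(R-\widehat R)(f_\theta)-(R-\widehat R)(f^\star),\qquad D_t=\widehat R(\theta^{(t)})-\widehat R(\theta^\star_S).$$
By (1) and the Lipschitz property,
$$R(\widehat f_{\rm MFGA})-R(f^\star)\le Z+D_M+GB\|\theta^\star-\theta^\star_S\|_2.$$
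The term $(R-\widehat R)(f^\star)$ has mean zero. Symmetrization, contraction and Jensen's inequality therefore give
$$\mathbb EZ\le\frac{2GC}N\,\mathbb E\Big\|\sum_n\sigma_n\psi(\mathbf x_n)\Big\|_2\le\frac{2GC}{N}\Big(\sum_n\mathbb E\|\psi(\mathbf x_n)\|_2^2\Big)^{1/2}\le\frac{2GBC}{\sqrt N}.$$
The losses of $f_\theta$ and $f^\star$ differ by at most $2GBC$ at any point, so changing one sample changes $Z$ by at most $4GBC/N$. The bounded differences inequality now bounds $Z$ by the first term of (3), on an event that does not depend on $S$.

It remains to show that $D_M\le GBC\rho$. The sequence $D_t$ is nonincreasing, so we may assume that all $D_t$ are positive. For $t\in[M]$, put
$$g_t=\nabla\widehat R(\theta^{(t-1)}),\qquad\gamma_t=\|g_t\|_\infty=|(g_t)_{J^{(t)}}|.$$
Because $\theta^{(t-1)}$ is an interior minimizer, $g_t$ vanishes on $I^{(t)}$, which contains the support of $\theta^{(t-1)}$. Convexity on the ball gives
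$$0<D_{t-1}\le\langle g_t,\theta^{(t-1)}-\theta^\star_S\rangle=-\langle g_t,\theta^\star_S\rangle\le\gamma_t\sqrt k\,C.\tag{5}$$
In particular $\gamma_t>0$, so $J^{(t)}\notin I^{(t)}$. The selected indices are thus distinct, and (1) yields
$$\frac1M\sum_{t=1}^M\lambda_{J^{(t)}}\le\Lambda\le\frac{B^2}M.\tag{6}$$

*(a)* By (6), some round $t$ has $\lambda_{J^{(t)}}\le B^2/M$. In that round,
$$\gamma_t\le\frac GN\sum_n|\psi_{J^{(t)}}(\mathbf x_n)|\le G\sqrt{\lambda_{J^{(t)}}}\le\frac{GB}{\sqrt M}.$$
Then (5) gives $D_M\le D_{t-1}\le GBC\sqrt{k/M}$.

*(b)* Let $h=\theta^{(t-1)}-\theta^\star_S$. Only coordinates in $S$ contribute to $\langle g_t,h\rangle$, so strong convexity gives
$$D_{t-1}\le\gamma_t\sqrt k\,\|h\|_2-\frac\mu2\|h\|_2^2\le\frac{k\gamma_t^2}{2\mu}.$$
Since the loss is convex, the interior minimizer $\theta^{(t)}$ minimizes $\widehat R$ over all vectors supported in $I^{(t+1)}$, with no norm constraint. Apply (4) at $\theta^{(t-1)}$ with $j=J^{(t)}$ and $\eta=-(g_t)_j/(\beta\lambda_j)$ to get
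$$D_t\le D_{t-1}-\frac{\gamma_t^2}{2\beta\lambda_{J^{(t)}}}\le D_{t-1}\exp\left(-\frac{\mu}{\beta k\lambda_{J^{(t)}}}\right).$$
By (6) and the Cauchy–Schwarz inequality, $\sum_t1/\lambda_{J^{(t)}}\ge M/\Lambda$. Multiplying over $t$ and using $D_0\le GBC$ completes the proof. ∎

**Proof of Proposition 4:** Let $\mathbf x$ be uniform on $\{-1,1\}^{M+1}$, let $y=x_1$, and put $s^2=2(M+2)$. Take one kernel whose features, all of them candidates, are
$$\phi_1=sx_1,\qquad\phi_j=2s(x_1+x_j)\quad(2\le j\le M+1).$$
Then $B^2=s^2(1+16M)$ bounds its diagonal. Let $C=1$. Let $L(u)=(1-u)^2$ on $[-B,B]$, continued by its tangent lines outside this interval. This loss has $\beta=2$ and $G=2(1+B)$, and $R(f)=\mathbb E(y-f(\mathbf x))^2$ on $\mathcal F$. The minimizer is $\theta^\star=\mathbf e_1/s$, with risk zero. Since $r\ge2$, we have $\mathcal E_{\rm spec}=0$.

To check strong convexity, write $\mathbb Ef_\theta^2=s^2Q$, where
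$$Q=\Big(\theta_1+\sum_{j\ge2}2\theta_j\Big)^2+\sum_{j\ge2}(2\theta_j)^2.$$
The Cauchy–Schwarz inequality gives $\theta_1^2\le(M+1)Q$, so $\|\theta\|_2^2\le(M+2)Q$. The Hessian of the true risk therefore has all eigenvalues at least $4$.

Now let $I\subseteq\{2,\dots,M+1\}$ have size $t$. The population least-squares fit on $I$ has every coefficient equal to $1/(2s(t+1))$, because its residual
$$w_I=\frac{x_1-\sum_{j\in I}x_j}{t+1}$$
is orthogonal to $\phi_j$ for $j\in I$. This coefficient vector has norm less than $1$. Moreover,
$$\mathbb Ew_I^2=\frac1{t+1},\qquad\mathbb E[w_I\phi_1]=\frac s{t+1},\qquad\mathbb E[w_I\phi_j]=\frac{2s}{t+1}\quad(j\ge2,\ j\notin I).$$
Thus every unused index $j\ge2$ has a strictly larger absolute gradient than index $1$.

There are finitely many sets $I$. By the law of large numbers, the empirical Hessian, the empirical fits on these sets, and the gradients at those fits converge to their population values. Hence, with probability tending to one, Assumption 3 holds with $\mu=2$, all iterates are interior, and MFGA selects exactly $\{2,\dots,M+1\}$. Every function in the span of these features has risk at least $1/(M+1)$.

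Finally, $a=\lfloor M^{1-\varepsilon}\rfloor$ and $\mathcal E_{\rm est}\to0$ as $N\to\infty$, which gives the stated lower bound on the constant. ∎
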